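# The Price of Blind Labeling in Linear Contextual Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each reward observation costs $c$, a contextual bandit can either label its first $N$ rounds or inspect every context before paying. Both approaches have worst-case regret of order $T^{2/3}$, yet the second does better in experiments. We ask how much better it can be on the same context distribution. For linear rewards with unit Gaussian noise, the largest ratio between the two minimax regrets is $\Theta(\min\{T^{1/5},(T/c)^{2/9}\})$. The constants do not depend on the dimension or the number of actions. We also determine the largest ratio as a function of the noise level. The main tool converts any adaptive algorithm with regret $R$ over $T$ rounds into one that uses $N$ labels to find a policy with per-round regret $O(R/\sqrt{NT})$.

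## 1 INTRODUCTION

Rewards often come from human raters who must be paid for each judgment. A system designer then has two options. One is to hire raters for an initial period and afterwards run without them. The other is to keep them on call and send them only the cases that look informative. The first is easier to operate, so it is useful to know how much it can lose.

Tucker et al. [2023] study both options. Their Fixed N algorithm labels an initial block of rounds, and has regret $O(c^{1/3}T^{2/3})$ under a uniform regret rate assumption. Their DMR heuristic decides round by round. Their lower bound shows that the worst-case rate cannot be improved, but their Figure 7 shows DMR ahead of Fixed N across a range of dimensions and noise levels. This suggests a question that worst-case rates do not answer: *on one and the same context distribution, how far can the best Fixed N algorithm fall behind the best selective one, and how does this depend on dimension and noise?*

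We make three contributions. First, we determine the largest ratio up to universal constants (Theorem 1). At unit cost and noise it has order $T^{1/5}$ in every dimension. Second, we give a Fixed N guarantee for each context distribution that needs no uniform regret assumption (Theorem 2). Third, we show that the worst ratio already occurs with two actions in one dimension, against every rule that decides whether to pay before seeing the context (Theorem 3).

## 2 RELATED WORK

**Costly observations.** Seldin et al. [2014], Krueger et al. [2016] and Tucker et al. [2023] study bandits that pay to observe rewards. Efroni et al. [2021] treat observation budgets, including in linear bandits.

**Choosing contexts.** The closest work concerns the benefit of sampling contexts actively. Brunskill et al. [2026] consider linear rewards with a known context distribution, and Shahverdikondori et al. [2026] consider finitely many contexts with separate reward means. In both, the learner can request a context and is judged by its final policy. Our learner must wait for informative contexts and incurs regret while it waits. Camilleri et al. [2021b] study a related trade-off between waiting and labeling for best-arm identification. We know of no earlier sharp bound on the ratio studied here.

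**Techniques.** Our simulation builds on two known facts about Gaussian experiments: they are ordered by their information matrices [Hansen and Torgersen, 1974], and they can be split into independent parts [Leiner et al., 2023]. Inverse-matrix potentials come from spectral sparsification [Batson et al., 2012, Cohen et al., 2016]. We track the whole inverse in expectation, which removes the dependence on dimension. We also use mean feature vectors of policies [Hanna et al., 2023] and regularized optimal design [Kiefer and Wolfowitz, 1960, Camilleri et al., 2021a].

## 3 SELECTIVE AND FIXED N LABELING

### 3.1 SETTING

A context is a list of $k$ vectors in the unit ball of $\mathbb R^d$, with repeats allowed. In each round $t\le T$, a context $X_t$ is drawn independently from a distribution $\mathcal D$. The algorithm plays some $x_t\in X_t$ and may pay $c>0$ to observe the label
$$y_t=\langle x_t,\theta\rangle+\mathcal N(0,\sigma^2).$$
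The noise is independent across rounds, and the unknown parameter satisfies $\|\theta\|\le1$. We write
$$\text{Regret}^\circ=\sum_{t=1}^T\max_{x\in X_t}\langle x-x_t,\theta\rangle,\qquad \text{Regret}=\text{Regret}^\circ+c\cdot\#\{\text{labels}\}.$$
Algorithms may randomize, and they know $\mathcal D,T,c,\sigma$. We compare the minimax value $\inf_{\mathcal A}\sup_\theta\mathbb E_\theta[\text{Regret}]$ over three classes.

- $R_{\rm sel}(\mathcal D)$ allows all algorithms.
- $R_{\rm blind}(\mathcal D)$ allows algorithms that decide whether to label round $t$ before seeing $X_t$. The decision may depend on the whole past.
- $R_{\rm fix}(\mathcal D)$ allows algorithms that label exactly the first $N$ rounds, for some $0\le N\le T$ chosen in advance. Their actions are unrestricted.

Thus $R_{\rm sel}\le R_{\rm blind}\le R_{\rm fix}$. The price of Fixed N is
$$\Gamma_d(T,c,\sigma)=\sup\frac{R_{\rm fix}(\mathcal D)}{R_{\rm sel}(\mathcal D)},$$
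where the supremum is over all $k$ and all $\mathcal D$ with $R_{\rm sel}(\mathcal D)>0$. Throughout, we put $s=\max(\sigma,1)$ and $\beta=\min(\sigma,1)$, so that $s\beta=\sigma$. We write $\|z\|_H^2=z^\top Hz$.

### 3.2 THE PRICE OF FIXED N

For $0<\sigma\le\sqrt T$, define
$$\rho=\min\left\{\Big(\frac{T}{\sigma^2\beta^2}\Big)^{1/5},\Big(\frac T{\sigma^2}\Big)^{1/4},T^{1/2}\right\}=\begin{cases}(T/\sigma^2)^{1/5}&1\le\sigma\le T^{1/2},\\ (T/\sigma^4)^{1/5}&T^{-1/6}\le\sigma\le1,\\ (T/\sigma^2)^{1/4}&T^{-1/2}\le\sigma\le T^{-1/6},\\ T^{1/2}&\sigma\le T^{-1/2}.\end{cases}$$

**Theorem 1** (Price of Fixed N). *The following hold for all $d\ge1$ and $T\ge1$.*

*(a) Let $0<c\le T$ and $r=\min\{T^{1/5},(T/c)^{2/9}\}$. Then*
$$r/100\le\Gamma_d(T,c,1)\le150\,r.$$
*For the upper bound, it suffices to consider $N=0$ and $N=\lceil r^3\rceil$.*

*(b) For $0<\sigma\le\sqrt T$,*
$$\rho/100\le\sup_{c>0}\Gamma_d(T,c,\sigma)\le150\,\rho.$$

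The two quantities varied in Figure 7 of Tucker et al. [2023] therefore play different roles. Dimension changes the largest possible advantage by at most a constant factor. Lowering the noise raises it from $T^{1/5}$ to $T^{1/2}$.

### 3.3 FIXED N WITHOUT THE UNIFORM REGRET ASSUMPTION

A *policy* $\pi$ is a possibly randomized rule for choosing an action from a context. Its mean feature vector and its per-round regret are
$$\phi(\pi)=\mathbb E[\pi(X)],\qquad g_\theta(\pi)=\mathbb E\max_{x\in X}\langle x,\theta\rangle-\langle\phi(\pi),\theta\rangle.$$
Given its random seed and its history, an algorithm follows some policy $\pi_t$ in round $t$. If $\bar\pi$ is the uniform mixture of $\pi_1,\dots,\pi_T$, then $\mathbb E_\theta[\text{Regret}^\circ]=T\,\mathbb E_\theta[g_\theta(\bar\pi)]$.

Suppose we know only that an algorithm has regret at most $R$ at horizon $T$. Stopping it after $N$ rounds and averaging its policies guarantees per-round regret $R/N$. At unit noise, the next theorem improves this by a factor of order $\sqrt{T/N}$.

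**Theorem 2** (Fixed N Rate for Every Context Distribution). *Let $R>0$, and suppose that an algorithm $\mathcal A$ has $\mathbb E_\theta[\mathrm{Regret}^\circ]\le R$ on $\mathcal D$ for all $\|\theta\|\le1$. For every $1\le N\le T$, some procedure labels the first $N$ rounds and outputs a policy $\hat\pi$ with*
$$\sup_{\|\theta\|\le1}\mathbb E_\theta[g_\theta(\hat\pi)]\le\frac{120\,R}{\beta\sqrt{NT}}.$$

For $\sigma\ge1$, it follows that $R_{\rm fix}\le(c+2)N+TK/\sqrt N$ with $K=120R/\sqrt T$. Apart from having $c+2$ in place of $c$, this is the bound that Tucker et al. [2023] derive from their Assumption 3.1. Here it follows from a guarantee at a single horizon.

The idea is to simulate all $T$ rounds of $\mathcal A$ on a shrunken parameter $\lambda\theta$. This parameter has the same optimal policy as $\theta$, but its labels are so weak that one real label can pay for many simulated ones. The difficulty is that $\mathcal A$ chooses its actions adaptively, and most of them are never really played.

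Algorithm 1 handles this by storing real labels in a Gaussian vector $S_t$ with information matrix $W_t$. It draws simulated labels from this store, and fills any shortfall $F_t$ with pure noise. Below, $B^\dagger$ denotes the pseudoinverse.

> **Algorithm 1** (Simulating $\mathcal A$ with at most $b$ real rounds, for real $b\in(0,T]$)
>
> Set $p=b/(8T)$, $\gamma=p/2$, $W_0=0$ and $S_0=0$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_t\sim\text{Bernoulli}(p)$. If $\xi_1+\dots+\xi_t>b$, abort and output any policy.
> 2. If $\xi_t=1$, let $X_t$ be the next real context. Otherwise sample $X_t\sim\mathcal D$. Let $x_t=\pi_t(X_t)$ be the action chosen by $\mathcal A$.
> 3. If $\xi_t=1$, play $x_t$, buy its label $y$, and set $\tilde y_t=y/(4s)+\mathcal N(0,1-\beta^2/16)$. Otherwise set $\tilde y_t=0$.
> 4. Split $U_t=W_{t-1}+(\xi_t-\gamma)x_tx_t^\top$ into its positive and negative spectral parts, $U_t=W_t-F_t$.
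> 5. Draw $\zeta_t\sim\mathcal N(0,F_t)$ and set $S'=S_{t-1}+x_t\tilde y_t+\zeta_t$.
> 6. Put $z=\sqrt\gamma\,x_t$ and $B=W_t+zz^\top$. Set $Y_t=z^\top B^\dagger S'+\mathcal N(0,1-z^\top B^\dagger z)$ and $S_t=S'-zY_t$. Give $\mathcal A$ the label $\sigma Y_t$.
>
> Output the uniform mixture of $\pi_1,\dots,\pi_T$.

### 3.4 LOWER BOUND

**Theorem 3** (Lower Bound for Blind Labeling). *Let $2\le r\le\rho$ and $\nu=\max(1,\sigma^2r^2)$, and suppose that $c^2(\nu r)^3\le\sigma^2T^2$. There is a distribution $\mathcal D$ with $d=1$ and $k=2$ such that*
$$0<R_{\rm sel}(\mathcal D)\le6c\nu\qquad\text{and}\qquad R_{\rm blind}(\mathcal D)\ge c\nu r/16.$$

For $c=\sigma=1$ and $r=T^{1/5}$, the example is as follows. Most rounds offer the actions $\pm T^{-2/5}$. They require a decision but reveal almost nothing. A fraction $T^{-3/5}$ of rounds offer only the action $1$, and these reveal a constant amount. Labeling only the rare rounds gives regret $O(T^{2/5})$. A blind learner must buy about $T^{3/5}$ labels to catch one of them, which costs as much as never learning.

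## 4 CONCLUSION

Inspecting a context before paying for its label can reduce regret by a polynomial factor, and Theorem 1 gives the exact order of the largest such factor. The result compares the best algorithms in each class, so it does not bound the regret of DMR itself. As with the gaps in ordinary bandit lower bounds, the extremal distribution depends on $T$. Our upper bounds use Gaussian noise and knowledge of $\mathcal D$, and we make no claim of computational efficiency. Removing these restrictions remains open.

## A APPENDIX

### A.1 PROOF OF THEOREM 3

Let $\Pr_\theta$ be the law of the algorithm's seed and observations under $\theta$. Define
$$w(\theta)=\mathbb E\Big[\max_{x\in X}\langle x,\theta\rangle-\min_{x\in X}\langle x,\theta\rangle\Big],\qquad M=T\max_{\|\theta\|\le1}w(\theta).$$
For all policies $\pi$ and $\pi'$,
$$g_\theta(\pi)+g_{-\theta}(\pi)=w(\theta),\qquad|\langle\phi(\pi)-\phi(\pi'),\theta\rangle|\le w(\theta).\tag{1}$$
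In particular, every policy has per-round regret at most $M/T\le2$. We begin with a two-point lemma that is used in all three proofs.

**Lemma 1** (Width Bound). *Suppose that $\mathbb E_\theta[\mathrm{Regret}^\circ]\le R$ for all $\|\theta\|\le1$.*

*(a) If $\|\theta\|\le1$ and both $\Pr_\theta$ and $\Pr_{-\theta}$ are within total variation $1/4$ of $\Pr_0$, then $Tw(\theta)\le4R$.*

*(b) Let $V=\sigma^{-2}\,\mathbb E_0\sum_{t\text{ labeled}}x_tx_t^\top$. Then $Tw(z)\le8R\|z\|_{I+V}$ for all $z\in\mathbb R^d$. In particular,*
$$M\le8R\sqrt{1+\mathbb E_0[\#\{\text{labels}\}]/\sigma^2}.\tag{2}$$

*Proof.* Both $g_\theta(\bar\pi)$ and $g_{-\theta}(\bar\pi)$ lie in $[0,w(\theta)]$. By (1),
$$\frac{2R}T\ge\mathbb E_\theta[g_\theta(\bar\pi)]+\mathbb E_{-\theta}[g_{-\theta}(\bar\pi)]\ge\mathbb E_0[g_\theta(\bar\pi)+g_{-\theta}(\bar\pi)]-\frac{w(\theta)}2=\frac{w(\theta)}2.$$
This proves (a). For (b), rescale so that $\|z\|_{I+V}=1/2$. Then $\|z\|\le1$, and the chain rule gives $\mathrm{KL}(\Pr_0;\Pr_{\pm z})=z^\top Vz/2\le1/8$. By Pinsker's inequality, (a) applies to $z$. □

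*Proof of Theorem 3.* We place the decisions and the information in different rounds, and then bound each class of algorithms.

**Construction.** Set
$$v=\frac{\max(r,\sigma^2r^2)}T,\qquad m=\frac{c\nu r}T.$$
With probability $v$ the context is *rare* and equals $(1,1)$. Otherwise it is *ordinary* and equals $(m,-m)$. Since $2\le r\le\rho$, we have $v\le1/r\le1/2$. The definition of $\rho$ and the hypothesis on $c$ give
$$\nu r\,v=\frac{\max\{r^2,\sigma^2r^3,\sigma^2r^4,\sigma^4r^5\}}T\le s^2,\qquad\nu r\,m^2\le\sigma^2.\tag{3}$$
The second inequality implies $m\le1$, so the contexts are valid. Since $M>0$, inequality (2) shows that $R_{\rm sel}>0$.

**How well can a selective learner do?** Label the first $n=\lceil\sigma^2r^2\rceil\le2\nu$ rare rounds. In ordinary rounds, follow the sign of the sum of the labels so far, or toss a coin if there are none.

Rare rounds cause no regret apart from their labels. An ordinary round has expected regret at most $m$ before the first label. After $j\ge1$ labels, its expected regret is
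$$2m|\theta|\Pr\big(\mathcal N(0,1)>|\theta|\sqrt j/\sigma\big)\le m|\theta|e^{-j\theta^2/(2\sigma^2)}\le m\sigma/\sqrt j.$$
For each $j<n$, the expected time spent with exactly $j$ labels is at most $1/v$. Also $\sum_{j=1}^{n-1}j^{-1/2}\le2\sqrt{n-1}\le2\sigma r$. Therefore
$$R_{\rm sel}\le cn+\frac mv(1+2\sigma^2r)+\frac{Tm\sigma}{\sqrt n}\le2c\nu+\frac{4Tm}r=6c\nu.$$

**What can a blind learner find out?** Suppose that a blind algorithm has worst-case regret $R<c\nu r/16$. Its expected number of labels under $\theta=0$ is then some $L\le\nu r/16$. Because it is blind, the expected number of labeled rare rounds is $Lv$.

If $\sigma\ge1$, then (3) gives $\mathrm{KL}(\Pr_0;\Pr_{\pm1})\le L(v+m^2)/(2\sigma^2)\le1/16$. The total variation is therefore below $1/4$.

If $\sigma<1$, cut the transcript just before the first rare label is revealed. The cut transcripts have divergence at most $Lm^2/(2\sigma^2)\le1/32$, and hence total variation at most $1/8$. Under $\Pr_0$, a cut occurs with probability at most $Lv\le1/16$. The full transcripts thus have total variation at most $3/16$.

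**Conclusion.** In both cases Lemma 1(a) gives $4R\ge Tw(1)=2Tm(1-v)\ge c\nu r$. This contradicts $R<c\nu r/16$. □

The example embeds in any dimension. It also does not depend on short feature vectors. In $\mathbb R^2$, the same proof applies to the unit vectors $(\sqrt{1-m^2},\pm m)$ in ordinary rounds and $(0,1)$ in rare rounds.

### A.2 PROOF OF THEOREM 2

We may assume that $\mathcal A$ receives every label, since it can ignore those it did not request. The first lemma shows that the expected total shortfall in Algorithm 1 is at most one in every direction, however long the run.

**Lemma 2** (Shortfall Bound). *Let $x_1,\dots,x_T$ be random vectors in the unit ball. Suppose that each $\xi_t$ is Bernoulli$(p)$ conditionally on $x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}$. Define $U_t,W_t,F_t$ by step 4 of Algorithm 1, with $\gamma=p/2$ and $W_0=0$. Then*
$$\mathbb E\sum_{t=1}^TF_t\preceq I.$$

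*Proof.* Put $G_t=(I+W_t)^{-1}$, $q=x_t^\top G_{t-1}x_t\in[0,1]$ and $\delta=\xi_t-\gamma$. Since $U_t\succeq-\gamma I$, the matrix $I+U_t$ is invertible. The Sherman–Morrison formula gives
$$(I+U_t)^{-1}=G_{t-1}-\frac{\delta}{1+\delta q}\,G_{t-1}x_tx_t^\top G_{t-1}.$$
Conditionally on the past and on $x_t$, only the scalar coefficient is random. Its mean is
$$\frac{p(1-\gamma)}{1+(1-\gamma)q}-\frac{(1-p)\gamma}{1-\gamma q}\ge\gamma(1-\gamma)-\frac{\gamma(1-2\gamma)}{1-\gamma}=\frac{\gamma^3}{1-\gamma}\ge0.$$
Hence $\mathbb E[(I+U_t)^{-1}]\preceq\mathbb E[G_{t-1}]$.

Next, $G_t+F_t\preceq(I+U_t)^{-1}$. Indeed, both sides are diagonal in an eigenbasis of $U_t$. They agree at nonnegative eigenvalues. At an eigenvalue $-a$ with $0<a\le\gamma$, the claim is $1+a\le1/(1-a)$.

Combining the two inequalities gives $\mathbb E[F_t]\preceq\mathbb E[G_{t-1}]-\mathbb E[G_t]$. The sum telescopes to at most $G_0=I$. □

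**Lemma 3** (Simulation). *Fix $\|\theta\|\le1$. The output $\pi$ of Algorithm 1 can be coupled with a random variable $Z\ge0$ such that*
$$\Pr(g_\theta(\pi)\ne Z)\le\frac14,\qquad\mathbb E[Z]\le\frac{16R}{\beta\sqrt{bT}}.$$

*Proof.* Put $\vartheta=\theta/(4s)$. When $\xi_t=1$, step 3 produces $\tilde y_t\sim\mathcal N(\langle x_t,\vartheta\rangle,1)$. We compare two processes, each with the abort rule removed and an unlimited supply of real rounds. The *actual* process otherwise follows Algorithm 1. The *ideal* process instead draws $\zeta_t\sim\mathcal N(F_t\vartheta,F_t)$ in step 5.

**The ideal process is exact.** Let $\mathcal G_t$ be generated by the seed of $\mathcal A$ and $(\xi_i,X_i,Y_i)_{i\le t}$. We show by induction that $S_t\sim\mathcal N(W_t\vartheta,W_t)$ given $\mathcal G_t$. This holds at $t=0$.

Condition on $\mathcal G_{t-1}$, $\xi_t$ and $X_t$. This fixes $x_t,W_t,F_t$ and does not change the conditional law of $S_{t-1}$. The three summands of $S'$ are independent Gaussians, and
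$$W_{t-1}+\xi_tx_tx_t^\top+F_t=W_t+\gamma x_tx_t^\top=B.$$
Thus $S'\sim\mathcal N(B\vartheta,B)$. Since $B\succeq zz^\top$, we have $BB^\dagger z=z$ and $z^\top B^\dagger z\le1$. Step 6 is therefore well defined, and
$$\mathbb E[Y_t]=\langle z,\vartheta\rangle,\qquad\operatorname{Var}(Y_t)=1,\qquad\operatorname{Cov}(S',Y_t)=z.$$
It follows that $S_t=S'-zY_t$ has mean $W_t\vartheta$, has covariance $W_t$, and is uncorrelated with $Y_t$. The two are jointly Gaussian and hence independent, which completes the induction.

The same calculation shows that the label $\sigma Y_t$ has conditional law $\mathcal N(\langle x_t,\lambda\theta\rangle,\sigma^2)$, where
$$\lambda=\frac{\sigma\sqrt\gamma}{4s}=\frac\beta{16}\sqrt{\frac bT}\le1.$$
So in the ideal process $\mathcal A$ runs exactly as it would under $\lambda\theta$. Let $Z$ be the value of $g_\theta$ at the ideal output. Since $g_{\lambda\theta}=\lambda g_\theta$, we have $\mathbb E[Z]\le R/(\lambda T)$, which is the stated bound.

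**The actual process is close to it.** The context $X_t$ has law $\mathcal D$ given the past, for either value of $\xi_t$, and $\mathcal A$ does not see $\xi_t$. Lemma 2 therefore applies. The two processes differ only in step 5, so the chain rule gives
$$\mathrm{KL}(\text{actual};\text{ideal})=\frac12\,\mathbb E_{\rm actual}\sum_t\vartheta^\top F_t\vartheta\le\frac{\|\vartheta\|^2}2\le\frac1{32}.$$
By Pinsker's inequality, they can be coupled to agree except with probability $1/8$. By Markov's inequality, the abort rule intervenes with probability at most $pT/b=1/8$. □

*Proof of Theorem 2.* One simulation can fail with constant probability. We therefore run several with decreasing budgets, and choose among them using an independent estimate of $\theta$. Write $\varepsilon=R/(\beta\sqrt{NT})$.

**Comparing two policies.** Let $\pi^0$ be the average of $\bar\pi$ under $\Pr_0$. Its action has second moment $\Sigma=T^{-1}\sum_t\mathbb E_0[x_tx_t^\top]$, and the matrix in Lemma 1 is $V=T\Sigma/\sigma^2$. Play $\pi^0$ independently in each of the first $n_0=\lceil N/2\rceil$ rounds, and set
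$$H=I+\frac{n_0\Sigma}{s^2},\qquad\hat\theta=\frac1{s^2}H^{-1}\sum_{i\le n_0}x_iy_i.$$

Fix any $u=\phi(\pi)-\phi(\pi')$ and let $z=H^{-1}u$. The estimate $\langle u,\hat\theta\rangle$ has bias $-\langle z,\theta\rangle$. Since $\mathbb E[y_i^2\mid x_i]\le2s^2$, its variance is at most $2z^\top(H-I)z$. Its mean squared error is therefore at most $2\|z\|_H^2$. Moreover,
$$\begin{aligned}\|z\|_H^2=\langle u,z\rangle&\le\frac{8R}T\|z\|_{I+V}&&\text{by (1) and Lemma 1(b)}\\&\le8\sqrt2\,\varepsilon\,\|z\|_H&&\text{since }I+V\preceq\frac T{n_0\beta^2}H.\end{aligned}$$
Hence
$$\mathbb E\big[\langle u,\hat\theta-\theta\rangle^2\big]\le256\,\varepsilon^2.\tag{4}$$

**Candidates.** Choose an integer $J$ with $4^J\ge28\sqrt N$. For $j=1,\dots,J$, run Algorithm 1 on fresh rounds with budget $b_j=N2^{-j-1}$, obtaining $\pi^j$. Together these runs use at most $\lfloor N/2\rfloor$ real rounds. Play arbitrarily in any of the first $N$ rounds that remain.

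The candidates are independent of each other and of $\hat\theta$. Couple them independently with variables $Z_j$ as in Lemma 3, so that $\mathbb E[Z_j]\le16\cdot2^{(j+1)/2}\varepsilon$. Call run $j$ successful if $g_\theta(\pi^j)=Z_j$, and define penalties $a_j=2^{j+2}\varepsilon$.

The first $j-1$ runs all fail with probability at most $4^{1-j}$, independently of $Z_j$. If all $J$ runs fail, we use $g_\theta(\pi^1)\le M/T\le12\sqrt N\varepsilon$, which follows from (2). Considering the first successful run gives
$$\begin{aligned}\mathbb E\min_j\big(g_\theta(\pi^j)+2a_j\big)&\le\sum_{j=1}^J4^{1-j}\big(\mathbb E[Z_j]+2a_j\big)+4^{-J}\big(12\sqrt N+16\big)\varepsilon\\&\le(50+32+1)\,\varepsilon.\end{aligned}$$

**Conclusion.** Output the candidate $\hat\pi$ that maximizes $\langle\phi(\pi^j),\hat\theta\rangle-a_j$. Let $e_j=\langle\phi(\pi^j)-\phi(\pi^0),\hat\theta-\theta\rangle$. Comparing the winning score with that of any candidate $j$ gives
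$$g_\theta(\hat\pi)\le g_\theta(\pi^j)+2a_j+2\max_i(|e_i|-a_i)_+.$$
By (4) and the inequality $(|e|-a)_+\le e^2/(4a)$, the last term has expectation at most $2\sum_i64\varepsilon^2/a_i\le32\varepsilon$. Therefore $\mathbb E[g_\theta(\hat\pi)]\le115\varepsilon$. □

### A.3 PROOF OF THEOREM 1

*Proof.* The lower bounds follow from Theorem 3. For (a), take $\sigma=1$, so that its hypotheses become $2\le r\le T^{1/5}$ and $c^2r^9\le T^2$. For (b), take $r=\rho$ and $c$ sufficiently small. If $r<2$, the claims follow from $\Gamma_d\ge1$.

For the upper bounds, fix $\mathcal D$ and $R>R_{\rm sel}(\mathcal D)$, and take an algorithm $\mathcal A$ with worst-case regret at most $R$. It buys at most $R/c$ labels in expectation. If this number is small, we can do without labels. If it is large, we can afford a long initial block. We first prove (b) for every $c$, and then treat the remaining case of (a).

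**Few labels.** Suppose that $R/c\le\sigma^2\rho^2$. Taking $N=0$ and using (2) gives
$$R_{\rm fix}\le M\le8R\sqrt{1+\rho^2}\le12\rho R.$$
For the rest of (b), assume that $c<R/(\sigma^2\rho^2)$.

**Moderate and high noise.** Let $\sigma\ge T^{-1/6}$. Then $\rho^5=T/(\sigma\beta)^2$ and $\beta^2\rho\ge1$. Take $N=\lceil T/(\beta\rho)^2\rceil$, which satisfies $N\le T$ and $N\le2T/(\beta\rho)^2$. Inequality (2) gives $M\le12R\sqrt T/\sigma=12R\beta\rho^{5/2}$. Run the procedure of Theorem 2 and then follow its output. This yields
$$R_{\rm fix}\le cN+\frac{NM}T+\frac{120R}\beta\sqrt{\frac TN}\le2\rho R+\frac{24\sqrt\rho}\beta R+120\rho R\le146\rho R.$$

**Low noise.** Let $\sigma<T^{-1/6}$ and $N=\lceil T/\rho\rceil$. Run $\mathcal A$ for $N$ rounds, buying every label and passing on those it requests. Then follow the uniform mixture of its first $N$ policies. This gives
$$R_{\rm fix}\le cN+RT/N\le2cT/\rho+\rho R.$$
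If $\rho^4=T/\sigma^2$, the right side is at most $3\rho R$. If $\rho=\sqrt T$ and $c\le4R$, it is at most $9\rho R$.

It remains to consider $c>4R$. Under $\Pr_0$, the algorithm then buys any label at all with probability below $1/4$. All the laws $\Pr_\theta$ agree on the event that it buys none. Lemma 1(a) therefore gives $R_{\rm fix}\le M\le4R$.

This proves (b). Setting $\sigma=1$ also proves (a) when $r=T^{1/5}$, with $N\in\{0,\lceil r^3\rceil\}$.

**Expensive labels.** Now let $\sigma=1$ and $T^{1/10}<c\le T$, so that $r=(T/c)^{2/9}$. Put $n=R/c$. If $n\le r^2$, then $N=0$ gives $R_{\rm fix}\le12rR$ as above. Assume that $n>r^2$, and take $N=\lceil r^3\rceil\le T$. We will show that differences between policies lie near a low-dimensional subspace, and then estimate them directly.

Let $\mathcal U$ be the set of all vectors $(\phi(\pi)-\phi(\pi'))/2$. It is compact, because randomized policies form a weak-* compact subset of $L^\infty(\mathcal D)^k$ on which $\phi$ is continuous. Let $V$ be as in Lemma 1, so that $\operatorname{tr}V\le n$, and put $\delta=4R/T$. Applying (1) and Lemma 1(b) to $z=(I+V)^{-1}u$ gives
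$$u^\top(I+V)^{-1}u\le\delta^2\qquad\text{for all }u\in\mathcal U.$$
Let $\Pi$ project onto the eigenspaces of $V$ with eigenvalues above $r^2$. Then
$$\operatorname{rank}\Pi\le n/r^2,\qquad\|(I-\Pi)u\|^2\le2r^2\delta^2\quad\text{for all }u\in\mathcal U.\tag{5}$$

Set $\eta=r^4\delta^2/n$. Choose a finitely supported distribution on $\mathcal U$ whose second moment $Q$ maximizes $\log\det(Q+\eta I)$. Write $H=Q+\eta I$ and $\kappa=\operatorname{tr}(QH^{-1})$. The derivative toward a point mass is nonpositive, so $u^\top H^{-1}u\le\kappa$ for all $u\in\mathcal U$. Since $QH^{-1}\preceq I$ and $QH^{-1}\preceq Q/\eta$, the bounds in (5) give
$$\kappa\le\operatorname{rank}\Pi+\frac{\operatorname{tr}((I-\Pi)Q)}\eta\le\frac{3n}{r^2}.$$

In each of the first $N$ rounds, draw $u_i=(\phi(\pi)-\phi(\pi'))/2$ from this distribution. With equal probability, either play $\pi$ and record its label, or play $\pi'$ and record the negative of its label. Given $u_i$, the recorded value $\tilde y_i$ has mean $\langle u_i,\theta\rangle$ and second moment at most $2$. The estimate $\hat\theta=N^{-1}H^{-1}\sum_iu_i\tilde y_i$ has bias $-\eta H^{-1}\theta$, so
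$$\mathbb E\|\hat\theta-\theta\|_H^2\le\eta+2\kappa/N.$$

Afterwards, follow the greedy policy $\hat\pi$ for $\hat\theta$. If $\pi^*$ is optimal for $\theta$, then
$$g_\theta(\hat\pi)\le\langle\phi(\pi^*)-\phi(\hat\pi),\theta-\hat\theta\rangle\le2\sqrt\kappa\,\|\hat\theta-\theta\|_H.$$
Using $T/c=r^{9/2}$, we obtain
$$T\,\mathbb E[g_\theta(\hat\pi)]\le2T\sqrt{\kappa\eta}+\frac{2\sqrt2\,T\kappa}{\sqrt N}\le8\sqrt3\,rR+6\sqrt2\,rR\le23\,rR.$$
Since $c\ge1$ and $R>cr^2$, the first $N$ rounds cost at most $(c+2)N\le6cr^3\le6rR$. Hence $R_{\rm fix}\le29rR$.

**Conclusion.** Every case gives a constant below $150$. Letting $R$ decrease to $R_{\rm sel}(\mathcal D)$ and taking the supremum over $\mathcal D$ proves both upper bounds. □

## References

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.

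R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021a.

R. Camilleri, Z. Xiong, M. Fazel, L. Jain, and K. Jamieson. Selective sampling for online best-arm identification. *NeurIPS*, 2021b.

M. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

Y. Efroni, N. Merlis, A. Saha, and S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.

O. Hanna, L. Yang, and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.

O. Hansen and E. Torgersen. Comparison of linear normal experiments. *Annals of Statistics*, 1974.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

D. Krueger, J. Leike, O. Evans, and J. Salvatier. Active reinforcement learning: Observing rewards at a cost. *NeurIPS FILM Workshop*, 2016.

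J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *Journal of the American Statistical Association*, 2023.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

M. Shahverdikondori, J. Etesami, and N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.

A. D. Tucker, C. Biddulph, C. Wang, and T. Joachims. Bandits with costly reward observations (with supplementary material). *UAI*, 2023.
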